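# On the Completeness of Circuits for Expected Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected prediction of a model under a feature distribution underlies reasoning about missing data, fairness and constrained generation. It is known to be tractable when the model and the distribution are circuits sharing a vtree, and under a few further sufficient conditions. We give a condition that is also necessary. Fix a vtree $T$ and an arbitrary function $f$, with no representation assumed. We prove that the expectations of $f$ under all probabilistic circuits on $T$ can be computed at polynomial cost if and only if $f$ has a polynomial-size decomposable circuit whose scopes can each be cut out of $T$ by removing boundedly many nodes. The algorithms considered are straight-line programs with subtraction, division, exponentials and logarithms. They are charged for their length and for their dependence on the names of latent states. Programs that treat all states alike pay only for length, and for them we determine the first two exponents. Quadratic dependence on the number of states characterizes sharing the vtree. For hidden Markov models, cubic dependence characterizes weighted context-free grammars. With no symmetry assumption, we prove the corresponding characterization for monotone programs, and a subexponential version for all straight-line programs.

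## 1 Introduction

A trained predictor is often queried about inputs that are only partly known. Features may be missing, an auditor may ask about a whole sub-population, or a text generator may need the probability that a sentence will end up satisfying a constraint. Each case calls for the expectation of the predictor under a generative model.

Khosravi et al. [1] showed that this expectation, and every higher moment, is tractable for a regression circuit and a probabilistic circuit (PC) with a common vtree. They also proved worst-case hardness for unrelated vtrees and for logistic circuits. Later work found more tractable pairs [2, 3]. These results leave the underlying question open: *which predictors have tractable expected predictions?* Worst-case hardness says nothing about a particular predictor. Moreover, an algorithm need not work on a decomposable circuit at all. It could exploit cancellation and division, as algorithms for the determinant do.

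We answer this question for every predictor and every vtree, within a broad class of arithmetic algorithms. The answer is governed by the *boundary* of a circuit, the number of vtree nodes needed to separate any one of its scopes from the remaining variables. Small circuits of bounded boundary have tractable expectations. Our main result is the converse: an efficient program for the expectation can be turned into such a circuit for the predictor.

The method also identifies the known tractable classes exactly. Among programs that treat latent states alike, the shared vtree of [1] characterizes quadratic dependence on the number of states. For hidden Markov models (HMMs), the contiguous circuits of [3] characterize cubic dependence.

Finally, we prove two converses that need no symmetry and derive some consequences. For example, tractability for one suitable number of latent states implies tractability for all of them.

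## 2 Expected predictions of a fixed model

Let $\mathbf X=\{X_1,\dots,X_n\}$ be Boolean variables, with $n\ge2$. A *predictor* is any function $f:\{0,1\}^n\to\mathbb R$ that is not identically zero. For a family of distributions $p_\theta$, its expected prediction is

$$E_f(\theta)=\sum_{\mathbf x}f(\mathbf x)\,p_\theta(\mathbf x).$$

Taking $f=r^k$ gives the $k$-th moment of a regressor $r$. Taking $f=\sigma\circ r$ gives the expected output of a classifier.

We fix $f$ and regard $\theta$ as the input. A *program* is a sequence of *values*. It starts with the constant $1$ and the entries of $\theta$. Each later value is obtained from earlier values $h,h'$ by one of the instructions

$$\alpha h+\beta h'\ \ (\alpha,\beta\in\mathbb R),\qquad hh',\qquad h/h',\qquad \exp h,\qquad \log h.$$

The last four are called *nonlinear*. The last value is the output, and the number of values is the *length*. Programs may depend on $f$ in any way, so all our results are non-uniform. Constants in $O(\cdot)$ are absolute.

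## 3 Generative and discriminative circuits

**Circuits.** A *circuit* is a directed acyclic graph whose input gates are literals $X_i$ or $\neg X_i$. The *scope* of a gate is the set of variables below it. A product gate has two inputs with disjoint scopes (decomposability). A sum gate takes a real linear combination of inputs with equal scopes (smoothness). The output has scope $\mathbf X$, and the size $|C|$ is the number of edges. A circuit is *monotone* if its weights are nonnegative. It is *contiguous* if every scope is an interval $\{X_i,\dots,X_j\}$.

**Vtrees and boundary.** A *vtree* $T$ is a rooted full binary tree whose leaves are the variables. We write $N$ for its nodes, $V$ for its inner nodes, and $\mathrm{pa}(a)$ for the parent of $a$. A circuit *respects* $T$ if each scope is the set of leaves below some node.

For $A\subseteq\mathbf X$, let $b_T(A)$ be the least size of a set of inner nodes meeting every path from $A$ to $\mathbf X\setminus A$. The *boundary* $b_T(C)$ is the maximum of $b_T(A)$ over the scopes of $C$. Circuits respecting $T$ have boundary $1$, but a circuit of small boundary need not respect any vtree.

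**Generative probabilistic circuits.** Give each $v\in V$ a latent variable $Z_v$ with $d\ge2$ states. We call $d$ the *width*. Give each $a\in N$ a table $\theta_a$, and put

$$p_\theta(\mathbf x)=\sum_{\mathbf z\in[d]^V}\ \prod_{a\in N}\theta_a(z_{\mathrm{pa}(a)},z_a).$$

Here $z_a=x_a$ at a leaf, and the root table has a single row. The variable $Z_v$ occurs in three tables, those of $v$ and of its two children. We denote this triple of nodes by $I(v)$.

The tables are *normalized* if each row sums to one. Smooth PCs respecting $T$, with at most $d$ product gates per vtree node, have this form with nonnegative normalized tables [3, Theorem 3.3]. The right-linear vtree gives a position-dependent HMM.

Let $\theta^\circ$ be the point at which all rows are uniform. A *program for $E_f$* must be defined at $\theta^\circ$, meaning that divisors are nonzero and arguments of logarithms are positive there. It must output $E_f(\theta)$ for all normalized $\theta$ near $\theta^\circ$. We regard its values as analytic functions near that point.

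**Relabelings and cost.** A *relabeling* $\pi\in\mathrm{Sym}(d)^V$ permutes the states of each latent variable. It acts on the tables, fixes $\theta^\circ$, and leaves $p_\theta$ unchanged. The *orbit dimension* of a value $g$ is the dimension of the linear span of the functions $g\circ\pi$. The *cost* of a program is the maximum of its length and the orbit dimensions of its values.

A program is *symmetric* if relabeling the operands of any nonlinear instruction gives the operands of an instruction of the same type. Its cost then equals its length. Indeed, relabelings permute the starting values and the results of nonlinear instructions, and these span all values.

Any sequence of contractions and entrywise operations on arrays indexed by latent states is symmetric. This includes the expectation algorithms of [1, 2, 3] when run on $p_\theta$. Fast matrix multiplication breaks symmetry but keeps the cost polynomial. Its intermediate values lie in the span of the entries of two arrays and their pairwise products.

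## 4 Characterizing tractable expected predictions

Let $L_d(f)$ be the least cost of a program for $E_f$ at width $d$. Let

$$\kappa_d(f)=\min\{\,|C|\,d^{\,b_T(C)}:\ C\text{ is a circuit computing }f\,\}.$$

Our main theorem says that these quantities are polynomially related. Full proofs of the results in this section are in the Supplement.

**Theorem 1.** *Let $f$ be any predictor and $T$ any vtree.*

*(a) If $f$ has a circuit $C$ of boundary $b$, then $E_f$ has a symmetric program of length $O(b\,|C|\,d^{6b})$.*

*(b) If $d\ge6$ and $E_f$ has a program of cost $L$, then $f$ has a circuit of size $O(L^3)$ and boundary at most $\log L/\log(d-1)$.*

*In particular, for $d\ge6$ we have $L_d(f)=O(\kappa_d(f)^6)$ and $\kappa_d(f)=O(L_d(f)^5)$.*

**Corollary 1.** *For predictors $f_n$ and vtrees $T_n$ on $n$ variables, the following are equivalent.*

1. *$L_d(f_n)$ is bounded by a polynomial in $n$ and $d$.*
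2. *$L_n(f_n)$ is bounded by a polynomial in $n$.*
3. *The $f_n$ have circuits of polynomial size and bounded boundary.*

### 4.1 From circuits to programs

For $S\subseteq N$, let

$$\partial S=\{v\in V:\ S\text{ contains some but not all of }I(v)\}.$$

These are the latent variables that the tables in $S$ share with the other tables. We first assign a set of tables to every scope.

**Proposition 1.** *There are sets $\hat A\subseteq N$, one for each $A\subseteq\mathbf X$, with $\hat A\cap\mathbf X=A$ and $|\partial\hat A|=b_T(A)$. The map $A\mapsto\hat A$ preserves inclusion and disjointness, fixes singletons, and sends $\mathbf X$ to $N$.*

For a gate $c$ with scope $A$, put $S=\hat A$ and define the message

$$\mu_c(\mathbf z_{\partial S})=\sum_{\mathbf x_A}c(\mathbf x_A)\sum_{(z_v:\,I(v)\subseteq S)}\ \prod_{a\in S}\theta_a(z_{\mathrm{pa}(a)},z_a).\tag{1}$$

The message of the output is $E_f$. Messages can be computed bottom-up, and each step involves at most $6b$ latent variables.

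### 4.2 From programs to circuits

The values of a program have no scopes, and they need not be polynomials. We recover a decomposable circuit from their derivatives at $\theta^\circ$. The first step removes the normalization constraint.

**Proposition 2.** *A program for $E_f$ of length $s$ and cost $L$ yields a program of length $O(s)$ that outputs $E_f(\theta)$ for all $\theta$ near $\theta^\circ$, normalized or not. Its values have orbit dimension at most $L$.*

Consider the following vectors, padded with zeros to length $d$:

$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1).$$

For each $v\in V$, assign them bijectively to the three nodes $a\in I(v)$, and call them $u_{v,a}$. Given $\mathbf x$, define a direction $\Delta_a^{\mathbf x}$ in parameter space that vanishes outside table $a$. On that table it equals

- $u_{a,a}$ if $a$ is the root;
- $u_{\mathrm{pa}(a),a}\otimes u_{a,a}$ if $a$ is another inner node;
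- $u_{\mathrm{pa}(a),a}\otimes\mathbf 1_{x_a}$ if $a$ is a leaf, where $\mathbf 1_{x_a}$ is the indicator vector of $x_a$.

For a value $g$ and a set $S\subseteq N$, define

$$g_S(\mathbf x)=\text{the Taylor coefficient of }\prod_{a\in S}t_a\ \text{ in }\ g\Big(\theta^\circ+\sum_{a\in N}t_a\Delta_a^{\mathbf x}\Big).$$

This function depends only on the variables in $S$, and $g_\emptyset=g(\theta^\circ)$ is a constant.

**Proposition 3.** *We have $(E_f)_N=4^{n-1}f$. Moreover, if $g$ is invariant under even permutations of the states of $Z_v$, then $g_S\equiv0$ whenever $v\in\partial S$.*

So one derivative of the output is the predictor itself. Computing it by the chain rule could require exponentially many sets $S$ for each value. The next proposition shows that almost all of them vanish.

**Proposition 4.** *Let $d\ge6$, and let $g$ have orbit dimension at most $L$. Then $g_S\not\equiv0$ for at most $2L$ sets $S$. Each of these satisfies $(d-1)^{|\partial S|}\le L$.*

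**Algorithm 1 (extracting a circuit).** Process the values $g$ in order. For each nonempty $S$ with $g_S\not\equiv0$, in order of increasing size, create a gate by the rule below. Omit terms that have an identically zero factor. In the last two rules, $a$ is any fixed element of $S$. Return $4^{1-n}$ times the gate $(E_f)_N$.

| Value $g$ | Gate $g_S$ |
|---|---|
| entry of table $a$ | that entry of $\Delta_a^{\mathbf x}$, for $S=\{a\}$ |
| $\alpha h+\beta h'$ | $\alpha h_S+\beta h'_S$ |
| $hh'$ | $\sum_{P\subseteq S}h_P\,h'_{S\setminus P}$ |
| $h/h'$ | $\big(h_S-\sum_{P\subsetneq S}g_P\,h'_{S\setminus P}\big)/h'_\emptyset$ |
| $\exp h$ | $\sum_{P:\,a\in P\subseteq S}h_P\,g_{S\setminus P}$ |
| $\log h$ | $\big(h_S-\sum_{P:\,a\in P\subsetneq S}g_P\,h_{S\setminus P}\big)/h_\emptyset$ |

Every product here is over disjoint sets, and every division is by a constant. Proposition 4 bounds both the size and the boundary of the result.

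### 4.3 Quadratic and cubic programs

Theorem 1 determines the exponent of $d$ up to a constant factor. For symmetric programs we can describe the lowest exponents exactly.

**Theorem 2.** *Let $d\ge6$, and suppose that $E_f$ has a symmetric program of length $s$.*

*(a) If $s<(d-1)^3$, then $f$ has a circuit of size $s^{O(1)}$ that respects $T$.*

*(b) If $T$ is right-linear and $s<(d-1)^4$, then $f$ has a contiguous circuit of size $s^{O(1)}$.*

*Conversely, a circuit $C$ as in (a) gives a symmetric program of length $O(|C|d^2)$, and one as in (b) gives length $O(|C|d^3)$.*

Taking $d$ to be a large power of $n$ shows that length $n^{O(1)}d^{3-\varepsilon}$ can always be improved to $n^{O(1)}d^2$. For HMMs, $n^{O(1)}d^{4-\varepsilon}$ can be improved to $n^{O(1)}d^3$.

The PC has $\Theta(nd^2)$ parameters for $n\ge3$. Part (a) is therefore a converse to the main theorem of [1]. Symmetric programs can be linear in the size of the PC, up to factors polynomial in $n$, only if the predictor has a small circuit on the same vtree.

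### 4.4 Programs of arbitrary orbit dimension

Call a program *monotone* if it uses only products and nonnegative linear combinations. We require such a program to be correct on all nonnegative tables, including the unnormalized ones that arise from evidence.

**Theorem 3.** *If $E_f$ has a monotone program of length $s$, then $f$ has a monotone circuit of size $O(s)$ and boundary at most $\log s/\log d$. If the program only approximates $E_f$ within a factor $K$ on all nonnegative tables, then such a circuit approximates $f$ pointwise within a factor $K$.*

The program in Theorem 1(a) is monotone when $C$ is. Hence Corollary 1 also holds for monotone circuits and the length of monotone programs.

For programs with no restriction, we prove a coarser converse.

**Theorem 4.** *Let $m\ge1$ be an integer and $d\ge4^{\lceil n/m\rceil}$. If $E_f$ has any program of length $s$, then $f$ has a circuit of size $O(3^mn^2s)$ and boundary at most $m+1$.*

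Theorem 4 with constant $m$, together with Theorem 1(a), shows that the following two statements are equivalent.

1. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, $E_{f_n}$ has a program of length at most $2^{\varepsilon n}$ at width $\lfloor2^{\delta n}\rfloor$.
2. For every $\varepsilon>0$ there is $b$ such that, for large $n$, $f_n$ has a circuit of size at most $2^{\varepsilon n}$ and boundary at most $b$.

We do not prove Corollary 1 with cost replaced by length. Applied to the indicator of permutation matrices, that statement would show that $\mathrm{VP}=\mathrm{VNP}$ yields polynomial-size syntactically multilinear circuits for the permanent.

## 5 The characterization in action

### 5.1 Constraints on sequences

HMMs are used to steer language models toward logical constraints [4]. This requires the expectation of a constraint under an HMM.

On the right-linear vtree, suppose that membership in $A$ changes $j$ times along $X_1,\dots,X_n$. Then $j/2\le b_T(A)\le j$. Indeed, one node per change suffices, and each node lies on the paths of at most two consecutive pairs of variables.

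Bounded boundary thus means that every scope is a union of boundedly many intervals. Such circuits are the fixed-length form of weighted multiple context-free grammars [5]. For symmetric programs, we obtain the following correspondence.

| Program length | Equivalent polynomial-size representation of $f$ |
|---|---|
| $n^{O(1)}d^2$ | weighted automaton |
| $n^{O(1)}d^3$ | weighted context-free grammar |
| $(nd)^{O(1)}$ | weighted multiple context-free grammar of bounded fan-out |

Lower bounds for representations now become unconditional lower bounds for inference. The indicator of palindromes has rank $2^{\lfloor n/2\rfloor}$ across the middle of the sequence. Its symmetric programs therefore need length $\min\{(d-1)^3,2^{\Omega(n)}\}$, while $O(nd^3)$ suffices.

Similarly, Raz [6] proved that non-commutative circuits for the $m\times m$ permanent have size $2^{\Omega(m)}$. A contiguous circuit for the indicator of permutation matrices, read by rows, gives such a circuit when negative literals are set to $1$. That predictor therefore needs symmetric length $\min\{(d-1)^4,2^{\Omega(m)}\}$.

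The shifted equality function shows how much bounded boundary adds to the earlier classes.

**Proposition 5.** *Let $m\ge2$ be a power of two. Let $f(t,\mathbf x,\mathbf y)$ indicate that $\mathbf y\in\{0,1\}^m$ is the cyclic shift of $\mathbf x$ by $t$, where $t$ is given in binary. Then $f$ has a monotone circuit of size $O(m^2)$ and boundary at most $5$ on the right-linear vtree. Circuits for $f$ that respect any vtree, and monotone contiguous circuits for $f$, have size $2^{\Omega(m)}$.*

### 5.2 Transferring tractability

**Across widths.** By Corollary 1, polynomial cost at the single width $n$ gives polynomial cost at every width. By Theorem 1, polynomial cost with just six states gives cost $d^{O(\log n)}$ at every width $d$.

**From expectations to products.** If we omit the sum over $\mathbf x_A$ in (1), the same recursion builds a circuit for $f\cdot p_\theta$. So whenever the expectation has polynomial cost at some width $d\ge6$, the entire product has a polynomial-size decomposable circuit.

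**To all moments.** Let $r$ be a smooth, decomposable, deterministic regression circuit in the sense of [1], not necessarily structured. The binomial expansions of [1, Propositions 3 and 4] give a circuit for $r^k$ of size $O(k^2|r|)$ with the same scopes. If these scopes have boundary at most $b$, the $k$-th moment takes $O(b\,k^2|r|\,d^{6b})$ operations.

## 6 Related Work

Vergari et al. [2] extended the shared-vtree result of [1] to a calculus of compatible circuits. Zhang et al. [3] handled some different vtrees by restructuring, and multiplied HMMs with contiguous circuits. Our boundary is the least size of what they call a cover. Theorem 1(a) combines this notion with standard variable elimination. On sequences, it corresponds to the closure of context-free and multiple context-free languages under intersection with regular languages [7, 5]. Our main contribution is the converse direction. Earlier negative results concern worst-case instances of a class [1, 8] or the size of particular representations [9].

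The closest completeness theorem is due to Broadrick et al. [10]. They show that efficient virtual-evidence marginalization on a real RAM yields small arithmetic circuits. This corresponds to fully factorized distributions, and their circuits need not be decomposable. In our setting, the latent states force both decomposability and a bound on the boundary.

Symmetric arithmetic circuits were introduced by Dawar and Wilsenach [11]. Dawar, Pago and Seppelt [12] characterize polynomial *orbit size* by linear combinations of homomorphism polynomials of bounded treewidth. They characterize total size in special cases, such as certain combinations of polynomially many patterns. Our $E_f$ combines up to $2^n$ patterns that are all trees, so treewidth cannot distinguish one predictor from another. Theorem 1 instead describes which coefficient functions $f$ allow small programs.

Theorem 3 uses the absence of cancellation as Jerrum and Snir [13] do, and as Komarath, Pandey and Rahul [14] do for a single pattern. Taylor expansion of programs goes back to Strassen [15], and extraction of set-multilinear parts to Nisan and Wigderson [16]. Proposition 4 removes the exponential overhead of that extraction. The lower bounds in Proposition 5 follow standard arguments [17, 18].

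## 7 Conclusion

For programs of polynomial orbit dimension, and for monotone programs, the predictors with tractable expectations under all PCs on a vtree are exactly those with small circuits of bounded boundary. Shared vtrees and context-free grammars form the first two levels of this class. Any further tractable predictor would need an algorithm outside both models. Whether such a predictor exists remains open.

---

# Supplement

## A Proofs

### A.1 Cells and annotated circuits

Identify table $a$ with the edge of $T$ above $a$, adding a dangling edge above the root. Then $I(v)$ is the set of three edges at $v$.

For $B\subseteq V$, the *cells* of $B$ are the classes of edges that stay connected when the tree is cut at every node of $B$. Each cut adds two classes, so there are $2|B|+1$ cells. We have $\partial S\subseteq B$ exactly when $S$ is a union of cells of $B$. It follows that

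$$b_T(A)=\min\{|\partial S|:\ S\cap\mathbf X=A\}.\tag{2}$$

Indeed, $\partial S$ meets every path from $A$ to $\mathbf X\setminus A$. Conversely, if $B$ meets all those paths, take $S$ to be the union of the cells of $B$ that meet $A$.

An *annotated circuit* is defined like a circuit, except that its scopes are nonempty subsets of $N$. It may use the constant $1$ as an input gate with scope $\{v\}$, for $v\in V$. Its output has scope $N$.

Erase $V$ from all scopes, and absorb the gates left with empty scope into weights. This gives an ordinary circuit of no greater size. By (2), its boundary is at most the largest $|\partial S|$ among the annotated scopes.

### A.2 Proofs of Proposition 1 and Theorem 1(a)

**Proposition 1.** The function $|\partial S|$ is a hypergraph cut function. It is therefore invariant under complement and submodular:

$$|\partial(S\cap S')|+|\partial(S\cup S')|\le|\partial S|+|\partial S'|.$$

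Let $A\subseteq A'$, and let $S,S'$ be minimizers in (2) for $A,A'$. The set $S\cup S'$ is feasible for $A'$, so $|\partial(S\cap S')|\le|\partial S|$. Hence $S\cap S'$ is a minimizer for $A$.

Taking $A'=A$ shows that there is a smallest minimizer, which we call $\hat A$. The general case shows that $\hat A$ lies in every minimizer for every $A'\supseteq A$. So inclusion is preserved.

If $A$ and $A'$ are disjoint, then $N\setminus\hat{A'}$ is a minimizer for $\mathbf X\setminus A'\supseteq A$. It therefore contains $\hat A$, and disjointness is preserved.

The last two claims hold because a single leaf has boundary $1$ and only $\emptyset$ and $N$ have empty boundary. ∎

**Theorem 1(a).** The message of a literal is a column of its leaf table. The message of a sum gate is the corresponding linear combination of messages, at $O(d^b)$ operations per edge.

Consider a product gate $c=c_1c_2$, with table sets $S,S_1,S_2$. By Proposition 1, $S=S_1\sqcup S_2\sqcup Q$ for some $Q\subseteq V$. Put $B=\partial S\cup\partial S_1\cup\partial S_2$. Then $|B|\le3b$ and $\partial Q\subseteq B$. Let $U$ consist of $B$ and all inner nodes incident to an edge of $Q$.

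The edges of $Q$ form a forest in which every node of $U\setminus B$ has degree three. Its vertices of degree one lie in $B$, except possibly the dangling end. A nonempty forest has at least two more vertices of degree one than of degree three. Thus $|U|\le6b$. Also $|Q|\le6b$, since $Q\subseteq U$.

The latent variables summed in (1) for $S$, but for neither $S_1$ nor $S_2$, are exactly those in $U\setminus\partial S$. Therefore

$$\mu_c(\mathbf z_{\partial S})=\sum_{\mathbf z_{U\setminus\partial S}}\mu_{c_1}(\mathbf z_{\partial S_1})\,\mu_{c_2}(\mathbf z_{\partial S_2})\prod_{a\in Q}\theta_a(z_{\mathrm{pa}(a)},z_a).$$

This takes $O(bd^{6b})$ operations. The $O(nd^2)$ starting values fit within the claimed bound because $|C|\ge n$.

Multiply the factors in the same order for every $\mathbf z_U$. Relabelings then permute the multiplications, so the program is symmetric. It is correct on all tables, and it is monotone if $C$ is. ∎

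### A.3 Proofs of Propositions 2–4 and Theorem 1(b)

**Proposition 2.** Given tables $\theta$ near $\theta^\circ$, compute bottom-up

$$m_a(i)=\sum_j\theta_a(i,j)\beta_a(j),\qquad \nu_a(i,j)=\frac{\theta_a(i,j)\beta_a(j)}{m_a(i)}.$$

Here $\beta_a=1$ at a leaf, and $\beta_a(j)=m_{a'}(j)m_{a''}(j)$ at a node with children $a',a''$.

At $\theta^\circ$, all $m_a$ and $\beta_a$ equal one. So $\nu$ is analytic near $\theta^\circ$ and fixes it. The tables $\nu(\theta)$ are normalized, and $\nu$ commutes with relabelings. The product of the $\nu_a$ telescopes, giving

$$E_f(\theta)=m_{\mathrm{root}}\cdot E_f(\nu(\theta)).$$

Run the given program on $\nu(\theta)$ and multiply its output by $m_{\mathrm{root}}$. The added length is linear in the number of parameters, which is at most $s$.

Composition with $\nu$ does not increase orbit dimension. Each added value lies in the span of a family closed under relabeling that has no more members than some table has entries. Its orbit dimension is thus at most $s\le L$. ∎

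**Proposition 3.** The polynomial $E_f$ is linear in each table. Hence $(E_f)_N(\mathbf x)$ is its value when every table $a$ is replaced by $\Delta_a^{\mathbf x}$. The leaf indicators select the single input $\mathbf x$, and the sum over latent states factorizes:

$$(E_f)_N(\mathbf x)=f(\mathbf x)\prod_{v\in V}\ \sum_{i=1}^d\ \prod_{a\in I(v)}u_{v,a}(i)=4^{n-1}f(\mathbf x).$$

Now consider the even permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ of the states of $Z_v$. Each fixes a different one of the three vectors $u_{v,a}$ and negates the other two. Each also fixes $\theta^\circ$ and all $\Delta_a^{\mathbf x}$ with $a\notin I(v)$.

If $v\in\partial S$, then $S$ contains one or two elements of $I(v)$. So one of these permutations negates exactly one direction indexed by $S$. Invariance of $g$ gives $g_S=-g_S$. ∎

**Proposition 4.** We use three classical facts about finite-dimensional complex representations [19].

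- Representations of finite groups are direct sums of irreducible ones.
- Irreducible representations of a direct product are tensor products of irreducible representations of the factors.
- For $d\ge6$, every nontrivial irreducible representation of $\mathrm{Alt}(d)$ has dimension at least $d-1$.

Let $G=\mathrm{Alt}(d)^V$. Decompose the complex span of $\{g\circ\pi:\pi\in G\}$ into irreducible subspaces $W_1,\dots,W_k$. Let $B_j$ be the set of nodes whose factor of $G$ acts nontrivially on $W_j$. Then

$$\sum_j(d-1)^{|B_j|}\le\sum_j\dim W_j\le L.$$

Write $g=\sum_jg^{(j)}$ with $g^{(j)}\in W_j$. If $g_S\not\equiv0$, then $g^{(j)}_S\not\equiv0$ for some $j$. Proposition 3 gives $\partial S\subseteq B_j$, which proves the bound on $|\partial S|$.

The set $S$ is then a union of cells of $B_j$. The number of possible sets is at most

$$\sum_j2^{2|B_j|+1}\le2\sum_j(d-1)^{|B_j|}\le2L.\qquad∎$$

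**Theorem 1(b).** Apply Proposition 2 and then Algorithm 1. The rules for table entries, linear combinations and products follow by comparing Taylor coefficients. The rule for division is the product rule for $h=gh'$, solved for $g_S$. The rule for $\exp$ follows from $\partial g/\partial t_a=g\cdot\partial h/\partial t_a$. The rule for $\log$ is the rule for $h=\exp g$, solved for $g_S$. The constants we divide by are nonzero because the program is defined at $\theta^\circ$.

Each rule refers only to earlier values or to smaller sets, so the construction is acyclic. Give $g_S$ the scope $S$, and treat factors indexed by $\emptyset$ as weights. An entry of $\Delta_a^{\mathbf x}$ is a constant when $a\in V$ and a multiple of a literal when $a$ is a leaf. We thus obtain an annotated circuit, which computes $f$ by Proposition 3.

A product term is determined by its instruction and the two index sets of its factors. By Proposition 4, each of the $O(L)$ instructions contributes $O(L^2)$ edges, and each scope satisfies $(d-1)^{|\partial S|}\le L$. Erasing the annotation proves (b).

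For the final assertions of the theorem, part (b) gives $d^b\le(d-1)^{2b}\le L^2$, so $\kappa_d=O(L_d^5)$. In part (a) we have $b\le n\le|C|$, so $L_d=O(\kappa_d^6)$. ∎

### A.4 Proof of Theorem 2

A product gate of an annotated circuit, with input scopes $P$ and $Q$, partitions $N$ into $P$, $Q$ and the rest. Its *interface* is $\partial P\cup\partial Q$. This is the set of inner nodes whose three edges do not all lie in one part.

**Lemma 1.** *Let $k\in\{2,3\}$. For a symmetric program of length $s<(d-1)^{k+1}$, every interface in the circuit of Section A.3 has at most $k$ nodes.*

*Proof.* Product gates arise only from nonlinear instructions. Fix one, and let $\Omega$ be the $G$-orbit of its tuple of operands. For an original instruction, symmetry gives $|\Omega|\le s$. For one added in Proposition 2, $|\Omega|\le d^2$. In both cases $|\Omega|<(d-1)^{k+1}$.

Let $B$ be the set of nodes whose factor of $G$ moves this tuple. The other factors fix the operands and the result. By Proposition 3, all interfaces created for the instruction lie in $B$.

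Suppose that $B$ contains distinct nodes $v_0,\dots,v_k$. In the permutation representation $\mathbb C^\Omega$, let $\delta$ be the basis vector of our tuple. Let $\Pi_i$ be the average over the factor of $G$ at $v_i$. The $\Pi_i$ are orthogonal projections that commute with $G$ and with each other.

A nontrivial orbit of $\mathrm{Alt}(d)$ has at least $d$ elements, so $\|\Pi_i\delta\|^2\le1/d$. Hence

$$\Big\|\prod_{i=0}^k(1-\Pi_i)\,\delta\Big\|^2\ge1-\frac{k+1}d>0.$$

The image of $\prod_i(1-\Pi_i)$ therefore contains an irreducible representation on which all $k+1$ factors act nontrivially. Its dimension is at least $(d-1)^{k+1}>|\Omega|$, a contradiction. ∎

**Part (a).** We have an annotated circuit for $f$ with $M=O(s^3)$ gates and interfaces of size at most two. A *parse tree* is obtained by descending from the output, keeping one input of each sum and both inputs of each product. With sums suppressed, it is a binary tree whose leaves are the elements of $N$.

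*Step 1: in a parse tree, the nodes of a two-node interface are adjacent in $T$.*

Suppose that a product $c$ has interface $\{u,v\}$ and that $w$ lies strictly between $u$ and $v$. All edges of the $u$–$v$ path lie in one part of the partition at $c$. There are edges $e_u$ at $u$ and $e_v$ at $v$ outside that part. Let $e_1,e_2$ be the path edges at $w$, pointing toward $u$ and $v$ respectively.

Let $c'$ be the median of $e_1,e_2,c$ in the parse tree. It differs from $c$, because $e_1$ and $e_2$ lie in one part at $c$. The partition at $c'$ puts $e_1$ in one part, $e_2$ in another, and both $e_u,e_v$ in the third.

The interface of $c'$ then contains $w$. Walking in $T$ from $e_1$ to $e_u$ gives a second interface node, and walking from $e_2$ to $e_v$ gives a third. This is a contradiction.

*Step 2: $f$ has small rank across every edge of $T$.*

The rank across a leaf edge is at most two. So fix an inner node $w'$ with parent $w$. Split $N$ into two *sides*: the nodes of the subtree at $w'$, and the rest. A set containing some but not all of a side has a boundary node on that side. Call a gate *pure* if its scope lies within one side.

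In a parse tree, take a lowest gate $c$ whose scope contains a whole side $Y$. We claim that there are at most three maximal pure gates within $Y$. If $c$ has scope $Y$, there is exactly one.

Otherwise, let such a gate have scope $P$, and let its sibling have scope $Q$. Both are proper descendants of $c$, so neither scope contains a whole side. The set $P$ meets $Y$, and $Q$ meets the other side. Their interface thus has a node on each side. By Step 1, it equals $\{w,w'\}$. So $P$ is a union of cells of $\{w,w'\}$. The side $Y$ consists of at most three such cells, which proves the claim.

Now expand the circuit from its output, stopping at pure gates. In every resulting term, one of the two sides contributes at most three gates. Group the terms by this short product. Each group is a function of the variables below $w'$ times a function of the other variables. The rank of $f$ across the edge is therefore at most $R=2(M+1)^3$.

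*Step 3: small ranks give a circuit respecting $T$.*

This is the usual hierarchical tensor decomposition [20]. For $a\in N$, let $F_a$ be the span of the functions obtained from $f$ by fixing all variables not below $a$. Then $\dim F_a\le R$. If $a$ has children $a',a''$, then $F_a\subseteq F_{a'}\otimes F_{a''}$. Express a basis of each $F_a$ in products of the children's bases. This gives a circuit of size $O(nR^3)=s^{O(1)}$ that respects $T$.

**Part (b).** Now interfaces have size at most three. Let $v_1,\dots,v_{n-1}$ be the inner nodes from the root down. Put $e_i=v_i$ for $i<n$ and $e_n=X_n$. Then $I(v_i)=\{e_i,X_i,e_{i+1}\}$.

*Step 1: move each variable $X_i$ to the table $e_i$.*

For a gate $c$ with scope $S$, put $A=\{i:X_i\in S\}$ and $J=\{i:e_i\in S\}$. Every $i\in A\triangle J$ has $v_i\in\partial S$, so there are at most three such indices. For each assignment $\xi$ to them, define a function of $\mathbf x_J$ by

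$$c^\xi=c(\mathbf x_{A\cap J},\xi_{A\setminus J})\cdot\mathbf 1[\mathbf x_{J\setminus A}=\xi_{J\setminus A}].$$

Input gates become literals or constants. Sums are unchanged for each $\xi$. For a product $c=c_1c_2$, the function $c^\xi$ is a sum of products of the corresponding versions of $c_1$ and $c_2$. The sum runs over assignments to those $i$ for which $X_i$ lies in one input scope and $e_i$ in the other. There are at most three such $i$.

After absorbing constants, we have an ordinary circuit for $f$ of size $O(s^3)$. Each of its products colors the positions $1,\dots,n$ as first input, second input or outside. A color change between $i$ and $i+1$ puts $v_i$ in the original interface. So there are at most three changes.

*Step 2: remove position $1$ from all scopes.*

We use reverse-mode differentiation [21]. For a gate $c$ whose scope contains $X_1$, let $\bar c$ be the derivative of the output with respect to $c$. Its scope is the complement of that of $c$.

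At the output, $\bar c=1$. Otherwise $\bar c$ is a sum over the parents $c'$ of $c$. Each term is $\bar{c'}$ times either an edge weight or the sibling of $c$. These new products induce the same partitions as the old ones.

We have $f=\sum_\lambda\lambda\bar\lambda$, where $\lambda$ ranges over the input gates of $X_1$. These final products are contiguous. At every other product that is still used, position $1$ is outside.

*Step 3: remove scopes that are not intervals.*

Such a scope avoids position $1$ and has at most three changes. It therefore consists of an interval and a suffix, separated by a gap. A product with this scope has no change to spare, so its inputs are exactly the interval and the suffix. Every gate with this scope is a linear combination of these products.

If a product has such a gate as one input, its other input must be the gap, for the same reason. Expand the linear combination and compute each term as (interval $\times$ gap) $\times$ suffix. The gates whose scopes are not intervals are now unused. The size has at most been squared, up to a constant factor.

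**The converses.** Suppose that $C$ respects $T$. Index the message of a gate at node $a$ by the state of $\mathrm{pa}(a)$. A product at $v$ is computed as

$$\mu_c(i)=\sum_j\theta_v(i,j)\,\mu_{c_1}(j)\,\mu_{c_2}(j),$$

in $O(d^2)$ operations.

Suppose that $C$ is contiguous and $T$ is right-linear. Assign to each interval the tables $e_i$ and $X_i$ of its positions. Messages are then matrices of order at most $d$, and product gates become matrix products, at $O(d^3)$ operations each. Both programs are symmetric. ∎

### A.5 Proof of Theorem 3

It suffices to prove the approximate version, since $K=1$ is the exact case. Let $H$ be the output polynomial, so that $E_f/K\le H\le KE_f$ on nonnegative tables.

Scale one table by $t$, and let $t\to0$ and $t\to\infty$. This shows that every monomial of $H$ contains exactly one entry of each table. Next, set the entries of one such monomial to one and all other entries to zero. This shows that corresponding coefficients of $H$ and $E_f$ are within a factor $K$. In particular, every monomial of $H$ assigns a consistent state to each latent variable.

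Discard zero values, zero-weight operands and values not used by the output. There is no cancellation. So, by induction from the output, each remaining value $g$ has a monomial $m_g$ such that $m\,m_g$ occurs in $H$ for every monomial $m$ of $g$.

Hence all monomials of $g$ use the same set $S(g)$ of tables, namely those absent from $m_g$. They also assign the same states to $\partial S(g)$, namely those that $m_g$ assigns. Sums combine equal sets $S(g)$, and products combine disjoint ones.

Choose $\mathbf z\in[d]^V$ uniformly. It agrees with the boundary states of $g$ with probability $d^{-|\partial S(g)|}$. By a union bound, some $\mathbf z$ disagrees with every value that has $d^{|\partial S(g)|}>s$. Fix this $\mathbf z$ and substitute as follows.

- Entries inconsistent with $\mathbf z$ become $0$.
- The remaining entries of inner tables become $1$.
- The remaining entries of leaf tables become the corresponding literals.

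Every value that disagrees with $\mathbf z$ vanishes and can be deleted. What remains is a monotone annotated circuit of size $O(s)$ whose scopes satisfy $d^{|\partial S|}\le s$. On input $\mathbf x$, it outputs the coefficient in $H$ of the monomial indexed by $(\mathbf z,\mathbf x)$. This is within a factor $K$ of $f(\mathbf x)$. ∎

### A.6 Proof of Theorem 4

Apply the construction of Proposition 2. Following [15], compute the homogeneous Taylor components at $\theta^\circ$ of every value, up to degree $2n-1$. The power-series recurrences for products, quotients, $\exp$ and $\log$ take $O(n^2)$ linear combinations and products per instruction. Since $E_f$ has degree $2n-1$, we get a program of length $O(n^2s)$ that uses only these two operations and outputs the polynomial $E_f$.

Put $k=\lceil n/m\rceil$. Repeatedly cut off a lowest subtree of $T$ that has at least $k$ remaining variables. This partitions $N$ into connected pieces, each with fewer than $2k$ variables. Every piece except possibly the root piece has at least $k$. So at most $m$ pieces contain variables. Call their variable sets $A_1,\dots,A_{m'}$. The parents of the top nodes of the pieces number at most $m$, and they separate these sets from one another.

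Since $d\ge4^k$, we can identify the assignments to $A_j$ with distinct latent states. Introduce a vector $q_j$ of indeterminates indexed by these assignments. Substitute for the tables of piece $j$ as follows.

- Every row of the top table is $q_j$, padded with zeros.
- The other inner tables copy the parent's state.
- The other leaf tables read their bit from the parent's state.

A piece without variables uses one fixed state. The program now computes

$$\sum_{\mathbf x}f(\mathbf x)\prod_jq_j(\mathbf x_{A_j}).$$

For each value and each $J\subseteq[m']$, compute the part that is linear in every $q_j$ with $j\in J$ and free of the others [16]. A product requires one term for each pair of disjoint sets. The total size is thus $O(3^mn^2s)$.

Finally, replace $q_j(\xi)$ by the product of literals expressing $\mathbf x_{A_j}=\xi$, bracketed according to $T$. This adds $O(nd)=O(s)$ edges and gives a circuit for $f$. Each scope is either a union of sets $A_j$ or the part of one $A_j$ below a vtree node. Its boundary is therefore at most $m+1$. ∎

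### A.7 Proof of Proposition 5

For each shift, multiply the literals specifying $t$. Then multiply by the tests $x_i=y_{i+t}$ for $i=1,\dots,m$ in order. Sum over all shifts. Each partial product has as its scope a prefix together with a cyclic interval of $\mathbf y$, so it has at most five changes. Each test has at most four. This gives the upper bound.

Every vtree has a node with between $m/3$ and $2m/3$ of the variables $\mathbf x$ below it. One side of this cut contains at least $m/2$ of the variables $\mathbf y$, and the other side contains at least $m/3$ of $\mathbf x$. By averaging, some shift matches at least $m/6$ pairs across the cut. The rank of $f$ across it is therefore at least $2^{m/6}$. A circuit respecting the vtree needs at least that many gates at this node.

In a monotone contiguous circuit, fix $t=0$. Each of the $2^m$ accepted inputs has a parse tree of positive value. Descend in it to the larger input until the scope has at most $m$ variables. That scope is an interval of more than $m/2$ variables, and it contains no pair $x_i,y_i$.

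If two accepted inputs reach the same gate, exchanging their values on its scope preserves acceptance. They must therefore agree on that scope. Each gate thus serves at most $2^{m/2}$ accepted inputs, so there are at least $2^{m/2}$ gates. ∎
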